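# Almost Sure Failure of Generalized Descent on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank's generalized descent follows a second-order differential equation with two parameters, a target level and a sensitivity $e$. We determine how far its convergence theorem for homogeneous functions extends to strongly convex functions with Lipschitz gradient. The dimension is at least two, $e$ is fixed, and the target equals the minimal value. For every $e<1$, there is such a function on which almost every trajectory fails to converge. For the suggested value $e=1/2$, the function can be twice continuously differentiable, with condition number arbitrarily close to 1. On this example, the trajectory launched in the direction of steepest descent diverges to infinity from almost every point outside the unit ball. On the class with condition number $\kappa$, all trajectories that initially approach the minimizer converge if and only if $e\ge\sqrt\kappa/(1+\sqrt\kappa)$. For $e\ge1$, they do so at an accelerated continuous-time rate.

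**Key Words:** Generalized descent, energy conserving descent, strong convexity, counterexamples, geodesic flows.

## 1. Introduction

We study the minimization of a function $f$ on $\mathbb R^n$ along the solutions of

$$x''=-e\,(I-x'x'^T)\,\nabla f(x)/[f(x)-c],\qquad \|x'\|=1. \tag{1}$$

Griewank (Ref. 1) proposed these trajectories for global optimization. The number $c$ is the *target level*, and $e>0$ is the *sensitivity*. The usual initial direction is $-\nabla f(x_0)/\|\nabla f(x_0)\|$, and we call the resulting solution the *default trajectory* from $x_0$.

Suppose that $c$ is the minimal value, that $f-c$ is homogeneous of degree $d$ about a unique minimizer, and that $ed\ge1$. By Theorem 5.1 of Ref. 1, every trajectory that initially approaches the minimizer converges to it. For $ed=1$, Griewank argues informally that a bounded multiplicative perturbation should not change this, unless it happens to be correlated with the trajectory. He suggests $e=1/2$ as a first choice for functions with moderate third derivatives.

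We show that one perturbation can defeat almost all trajectories at once, while changing the Hessian of $\|x\|^2$ arbitrarily little (Theorem 5.1). Raising the sensitivity does not remove the problem as long as $e<1$: almost every trajectory still fails on some strongly convex function with Lipschitz gradient (Theorem 4.1). The bound $e<1$ is sharp, since for $e\ge1$ every default trajectory converges on every such function (Theorem 3.1). All results concern exact trajectories with fixed parameters. They do not cover the restarts and parameter updates of Ref. 1.

**Earlier Work.** Equation (1) has reappeared in machine learning as energy conserving descent (Refs. 2 and 3). The Hamiltonian $(f-c)^{2e}\|p\|^2$ of Ref. 3 has the same paths. That paper uses the invariant measure to predict better optimization for $e>1/2$, and it adds random rotations to promote mixing. Sun, Wang, Hayden, and Blanchet (Ref. 4) analyze a noisy version on one-dimensional double wells. We know of no earlier convergence theorem or counterexample for (1) on general strongly convex functions.

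The heavy-ball iteration can cycle on a strongly convex function (Ref. 5), but its differential equation converges on all of them (Ref. 6). Other counterexamples in convex optimization are given by Bolte and Pauwels (Ref. 7) and Ryu (Ref. 8). In our examples, the differential equation itself fails to minimize, from a set of initial conditions of full measure.

Our tools come from geometrical optics (Ref. 9). Leading rays around a region by a variable refractive index is the idea behind optical cloaking (Ref. 10). Here, the index must come from a function with fixed positive bounds on its Hessian. Lemma 5.1 is a version with parameters of a remark in Ref. 1, that any smooth simple arc is a trajectory for some objective. Lemma 5.2 uses the classical principle that recurrence turns local controllability into global controllability (Ref. 11).

## 2. Geometric Properties of the Trajectories

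Throughout, $n\ge2$. Except in Corollary 5.1, the minimizer is the origin and $c=f(0)=0$. For $0<\mu\le L$, let $\mathcal F(\mu,L)$ consist of the functions $f\in C^1(\mathbb R^n)\cap C^2(\mathbb R^n\setminus\{0\})$ with

$$f(0)=0,\qquad \nabla f(0)=0,\qquad \mu I\le\nabla^2f(x)\le LI\quad(x\ne0).$$

We write $\kappa=L/\mu$, $r=\|x\|$, and $\phi(t)=f(x(t))$. A trajectory is a maximal forward solution of (1) in $\mathbb R^n\setminus\{0\}$. It *converges* if $r\to0$ and *diverges* if $r\to\infty$. A trajectory of finite length necessarily converges. In the rest of this section, $f$ is smooth away from the origin.

**Cylinder Coordinates.** A curve is a geodesic of a metric $\exp(2w)g$, up to parametrization, exactly when its curvature vector in $g$ equals the normal component of $\nabla w$. Hence, the trajectories are the geodesics of $f^{-2e}\|dx\|^2$. With $x=\exp(-s)\,\omega$ and $\omega\in S^{n-1}$, this metric becomes

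$$N^2(ds^2+d\omega^2),\qquad N=r/f^e. \tag{2}$$

The *level* $s$ increases toward the minimizer. For $f=r^2$, we have

$$N=\exp(\gamma s),\qquad \gamma\equiv2e-1.$$

Gradients and $C^2$ norms of functions of $(s,\omega)$ refer to the metric $ds^2+d\omega^2$.

A *crossing* of a level is a unit vector $x'$ based on the corresponding sphere and transversal to it. It is either inward or outward. We describe it by $(\omega,p)\in T^*S^{n-1}$, where $p$ is $N$ times the tangential component of $x'$. The following facts are standard (Refs. 9 and 12).

(a) A trajectory traversed backward is again a solution of (1).

(b) The map that follows trajectories from one crossing to a later one is locally smooth and symplectic in $(\omega,p)$. It therefore preserves the measure $d\omega\,dp$, which we call *flux* and denote by $|\cdot|$. Flux times arc length in the metric (2) is the Liouville measure, which is finite over compact subsets of the cylinder.

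(c) Where $N$ depends only on $s$, the quantity $\|p\|=N\sqrt{1-r'^2}$ is constant along trajectories.

(d) If $N=\|\nabla S\|$, then the gradient lines of $S$ are trajectories.

The trajectories tangent to a given level form a null set, because the tangent unit vectors form a manifold of dimension $2n-3$. We ignore them when computing flux.

A *mirror* is a smooth function $\beta(s)\le0$, not identically zero, supported in the interior of a unit interval. Let $N=\exp\beta$. By (c), an arriving trajectory is turned back if $\|p\|$ is a regular value of $N$ between $\min N$ and 1. Mirrors can be arbitrarily small in $C^2$, but a small mirror reflects only nearly tangential trajectories.

**Hessian Bounds.** Let

$$f=\exp\Big[-\int_0^sD(\sigma)\,d\sigma+v(s,\omega)\Big],$$

where $1<D\le3$ and both $|dD/ds|$ and $\|v\|_{C^2}$ are at most $\epsilon\le1$. Differentiation gives

$$\nabla^2f=(f/r^2)\,[\,DI+D(D-2)\,\omega\omega^T+O(\epsilon)\,]. \tag{3}$$

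The leading matrix has the positive eigenvalues $D$ and $D(D-1)$.

Replacing $f(x)$ by $\sigma^2f(x/\sigma)$ rescales the trajectories, keeps the Hessian bounds, and multiplies all fluxes by one factor. Thus, a modification of $r^2$ within a shell can be moved to any depth.

**Transmission.** Consider the inward crossings of level $a$ whose trajectories reach level $b>a$ before returning to level $a$. We call their flux the *transmission* of the shell $a\le s\le b$.

**Lemma 2.1.** Suppose that there are shells $[a_j,b_j]$, with $a_j\to\infty$, whose transmissions tend to zero. Then, for every level, almost every inward crossing leads back to that level. The initial pairs $(x_0,x_0')$ of convergent trajectories form a null set.

**Proof.** Let $Z_a$ be the set of inward crossings of level $a$ that never lead back, and take $a_j>a$.

If the trajectory of $\xi\in Z_a$ reaches $b_j$, assign to $\xi$ its last crossing of $a_j$ before its first arrival at $b_j$. This assignment is injective, since $\xi$ is recovered by going backward to level $a$. It has countably many branches of the form (b). Hence, the flux of these $\xi$ is at most the transmission of the $j$th shell.

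The other elements of $Z_a$ have disjoint, infinitely long orbits in a set of finite Liouville measure. Their flux is therefore zero. Letting $j\to\infty$ gives $|Z_a|=0$.

Finally, a convergent trajectory has a last visit to each sufficiently large integer level $a$. This visit is tangential or belongs to $Z_a$. ∎

## 3. Convergence and the Critical Sensitivity

We first identify the range in which no counterexample exists. Rates are measured with the clock

$$\tau=\int_0^t\sqrt{e/\phi}\;dt.$$

In this parameter, (1) takes the heavy-ball form $\ddot x+a(\tau)\dot x+\nabla f(x)=0$, with a friction $a(\tau)$ that depends on the state.

**Theorem 3.1.** *Critical Sensitivity.*

(i) Every trajectory with $r_0'<0$ converges, for every $f\in\mathcal F(\mu,L)$, if and only if

$$e\ge\sqrt\kappa/(1+\sqrt\kappa). \tag{4}$$

(ii) Let $f\in\mathcal F(\mu,L)$, $e\ge1$, and $r_0'<0$. Then,

$$\phi\le\phi_0\,\big(\kappa^{e-1}/|r_0'|\big)^{1/(2e-1)}\exp\big(-\sqrt{2\mu/e}\;\tau\big), \tag{5}$$

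and the exponential rate cannot be improved. If $e>1$, we also have

$$\phi\le4e^3r_0^2/[(e-1)\tau]^2. \tag{6}$$

**Comments on Theorem 3.1.** Default trajectories satisfy $r_0'\le-1/\kappa$, so the theorem applies to them. For $e=1$, the rate in (5) is $\sqrt{2\mu}$. The heavy-ball equation attains this rate with a constant friction tuned to $\mu$ (Refs. 6 and 13), whereas (1) uses only the minimal value. The bound (6) has the same order as that for Nesterov's flow (Ref. 14). We make no claim about discretizations.

**Proof.** Put $Q=-rr'/\phi^e$. As in Lemma 3.1 of Ref. 1, differentiation gives

$$Q'=(e\,x^T\nabla f-f)/\phi^{e+1}. \tag{7}$$

By Taylor's formula,

$$e\,x^T\nabla f(x)-f(x)=\int_0^1(e-1+\sigma)\,x^T\nabla^2f(\sigma x)\,x\,d\sigma\ge mr^2, \tag{8}$$

where

$$m=\tfrac12[\mu e^2-L(1-e)^2]\quad(e\le1),\qquad m=\tfrac12\mu\gamma\quad(e\ge1).$$

Condition (4) is equivalent to $m\ge0$.

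(i) If $m\ge0$, then $Q\ge Q_0>0$. Thus, $-r'\ge Q_0(\mu/2)^er^{2e-1}$, which forces $r\to0$.

If $m<0$, let $f=F(r)$ with $F(0)=F'(0)=0$. Choose $F''$ smooth, constant near zero, and with values in $[\mu,L]$. The Hessian has eigenvalues $F''$ and $F'/r$, so $f\in\mathcal F(\mu,L)$. Take $F''$ close in $L^1(0,1)$ to the function equal to $L$ on $(0,1-e)$ and to $\mu$ on $(1-e,1)$. The identity in (8) then gives $eF'(1)<F(1)$.

Consequently, $N=r/F^e$ is smaller at some radius $r_1<1$ than at radius 1. By (c), a trajectory with $r_0=1$ and with $r_0'<0$ close enough to zero never reaches $r_1$.

(ii) By (7) and (8),

$$[\log(Qr^{-\gamma})]'\ge\frac{mr}{\phi|r'|}+\frac{\gamma|r'|}{r}\ge2\sqrt{m\gamma/\phi}=\gamma\sqrt{2\mu/e}\;\tau'.$$

Since $\mu r^2\le2\phi\le Lr^2$, we have

$$|r'|\,(\mu/2)^{e-1}\phi^{-\gamma}\le Qr^{-\gamma}\le(L/2)^{e-1}\phi^{-\gamma}.$$

Using the lower bound at the start and the upper bound at time $\tau$ proves (5). The radial trajectories of $f=\mu r^2/2$ have exactly this rate.

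For (6), put $A=(Q/r_0)^{1/(2e)}$. As $r\le r_0$, we have $A\le\phi^{-1/2}$. Convexity and (7) give

$$dQ/d\tau\ge(e-1)\,\phi^{1/2-e}/\sqrt e\ge(e-1)A^{2e-1}/\sqrt e.$$

Hence, $dA/d\tau\ge(e-1)/(2e^{3/2}r_0)$, and (6) follows. ∎

## 4. Failure for Sensitivities between One-Half and One

**Theorem 4.1.** *Failure below Sensitivity One.* Let $1/2<e<1$. There are $0<\mu<L$, depending only on $e$, with the following property. For every $n\ge2$ and $\eta>0$, some $f\in\mathcal F(\mu,L)$ is smooth away from the origin, equals $r^2$ for $r\ge1$, and satisfies these statements.

(i) For almost every initial pair $(x_0,x_0')\in\mathbb R^n\times S^{n-1}$, the trajectory does not converge.

(ii) The default trajectory diverges whenever $\|x_0\|>1$ and $x_0/\|x_0\|$ avoids an exceptional set, which occupies at most a fraction $\eta$ of the sphere.

**Comments on Theorem 4.1.** For $e<1/2$, statement (i) already holds for $f=r^2$, by (c). For $e>1/2$, a Lipschitz gradient forces $N\to\infty$ at the minimizer. The cylinder then widens inward, and the reflection must come from the angular dependence of $f$.

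The regularity cannot be raised to $C^2$ at the origin. Otherwise, $x^T\nabla f/f\to2$ there, and (7) would make all inward trajectories near the origin converge. By Theorem 3.1, no single function works for all $e<1$.

The construction uses a *deflector*, which returns a narrow band of radial trajectories, and a *funnel*, which leads nearly all radial trajectories into that band. A longer funnel leaks less and has the same Hessian bounds.

**Lemma 4.1.** *Deflector.* Let $1/2<e<1$. There are $\rho,\ell>0$ and a smooth function with positive definite Hessian, equal to $r^2$ outside a compact subset of $0<s<\ell$, with the following property. A trajectory that enters level 0 radially at $\omega$, with $|\omega_1|<\rho$, stays in $s<\ell$ and leaves level 0 radially at $-\omega$.

**Proof.** We first perturb the flat profile $N=1$ to $N=\exp w$, with $\|w\|_{C^2}$ as small as we wish. The function $w$ will depend only on $s$ and the angle $\theta$ from the first coordinate axis. Near that axis, it will be independent of $\theta$. Planes containing the axis are then invariant. It suffices to work in one such plane, with $\theta\in\mathbb R/2\pi\mathbb Z$ and $w$ even in $\theta$. Where $w=0$, trajectories are straight lines in $(s,\theta)$.

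Fix a small mirror $\beta$ and a slope $q>0$ that it reflects. By symmetry, there is a constant $\Theta$ such that the mirror $\beta(s-s_0)$ returns the line

$$\theta=\theta_0+q(s-s_0)\qquad\text{along}\qquad\theta=\theta_0+\Theta-q(s-s_0). \tag{9}$$

We now bend a beam from slope 0 to slope $q$. Put $h=1/[10(1+q)]$. Let $\vartheta(s)$ equal $\pi/2$ initially, and let its slope increase in $k$ steps of size $q/k$. During the $i$th step, $\vartheta_{ss}$ is $q/k$ times a translate of one fixed smooth probability density, supported in $|s-s_i|\le h$. Choose the $s_i$ successively so that

$$s_{i+1}>s_i+1,\qquad \vartheta(s_i-h)\equiv\pi/2\pmod{2\pi}.$$

This is possible because the slope is positive after the first step.

Use the coordinates $s$ and $y=\theta-\vartheta(s)$. By the curvature condition of Section 2, the curves $y=\text{const}$ are trajectories exactly when

$$(1+\vartheta_s^2)\,w_y-\vartheta_s\,w_s=\vartheta_{ss}/(1+\vartheta_s^2). \tag{10}$$

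Solve (10) for $|y|\le2h$, with $w=0$ on $y=0$. The characteristics satisfy $|ds/dy|\le1/2$, so the solution is supported in the intervals $|s-s_i|\le2h$. The coefficients and their derivatives are bounded uniformly in $k$, and the right-hand side is $O(1/k)$ in $C^2$. Hence, $\|w\|_{C^2}=O(1/k)$.

Multiply $w$ by a cutoff in $y$ that equals 1 for $|y|\le h$ and is supported in $|y|<2h$. On the intervals $|s-s_i|\le2h$, the whole strip $|y|\le2h$ lies within $1/2$ of $\theta=\pi/2$. We may therefore add the image of $w$ under $\theta\mapsto-\theta$ without disturbing the beam. Both families

$$\theta=\pm\vartheta(s)+y,\qquad |y|<h,$$

now consist of trajectories.

Place the mirror beyond the last step, with $2\vartheta(s_0)+\Theta\equiv0\pmod{2\pi}$. By (9), the curve $\vartheta(s)+y$ returns along $-\vartheta(s)+y$. It enters radially at $\pi/2+y$ and leaves radially at the antipodal angle $-\pi/2+y$. Thus, we can take $\rho=\sin h$.

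It remains to place this perturbation in a convex function. Choose a smooth, slowly varying $D(s)\in[1/e,3]$ that equals 2 outside a compact subset of some interval $(0,\ell)$ and satisfies $\int(D-2)\,ds=0$. Require also that $D=1/e$ on an interval long enough to contain a translate of the support of $w$. With this translate, set

$$f=\exp\Big[-\int_0^sD-w/e\Big].$$

On that interval, $N$ is a constant multiple of $\exp w$. Elsewhere, $f$ is radial, so radial trajectories stay radial. Since $1/e>1$, formula (3) shows that the Hessian is positive definite if $w$ and $dD/ds$ are small enough. ∎

**Lemma 4.2.** *Funnel.* Let $e>1/2$, $\rho>0$, and $0<\alpha<1$. There are $T>0$ and a smooth function with $I\le\nabla^2f\le3I$, equal to $r^2$ outside a compact subset of $0<s<T$, with the following property. The trajectory entering level 0 radially at $\omega$ reaches level $T$ radially at a point $P(\omega)$, where

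$$P(-\omega)=-P(\omega),\qquad |\omega_1|\le\alpha\ \Rightarrow\ |P(\omega)_1|<\rho.$$

**Proof.** Take $0\le\chi(s)\le1$, supported in $(0,T)$ and equal to 1 on $[1,T-1]$, with derivatives bounded independently of $T$. Put

$$S=\gamma^{-1}\exp(\gamma s)\,[1-\epsilon\chi(s)\omega_1^2],\qquad N=\|\nabla S\|,\qquad f=(r/N)^{1/e}.$$

Then $f=r^2\exp v$, where $\|v\|_{C^2}=O(\epsilon)$ uniformly in $T$. By (3), a small fixed $\epsilon$ gives the Hessian bounds.

By (d), the gradient lines of $S$ are trajectories. They are radial outside the support of $\chi$, and they satisfy

$$\frac{d\omega_1}{ds}=-\frac{2\epsilon\chi\,\omega_1(1-\omega_1^2)}{\gamma-\epsilon(\gamma\chi+\chi_s)\,\omega_1^2}.$$

For small $\epsilon$, the denominator lies between $\gamma/2$ and $2\gamma$. A sufficiently large $T$ therefore gives the required contraction. The map $P$ is odd because $S$ is even in $\omega$. ∎

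**Proof of Theorem 4.1.** Fix a deflector. Choose $\mu\le1$ and $L\ge3$ to bound its Hessian. All our functions are invariant under rotations about the first axis. Their Hessian eigenvalues are the same for all $n\ge3$ and include those for $n=2$. Hence, $\mu$ and $L$ can be chosen independently of $n$.

We construct a shell that transmits an arbitrarily small fraction of its incoming flux. Let $\Omega=\{|\omega_1|\le\alpha_0\}$, with $\alpha_0<1$ close to 1. Start a funnel with $\alpha>\alpha_0$ at level 0, and follow it by the deflector.

A radial trajectory with $\omega$ near $\Omega$ enters the deflector at $P(\omega)$ and leaves it at $-P(\omega)=P(-\omega)$. By (a), it returns to level 0 radially at $-\omega$. By continuous dependence, the return map $(\omega,p)\mapsto(\tilde\omega,\tilde p)$ is defined and smooth near $\Omega\times\{0\}$, and these trajectories do not pass the deflector.

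Compose the return map with the cotangent lift of the isometry $\omega\mapsto-\omega$. The result is symplectic and fixes the points $(\omega,0)$. Its derivative at such a point has the block form

$$\begin{pmatrix}I&B\\0&C\end{pmatrix},$$

and symplecticity forces $C=I$. Consequently,

$$\|\tilde p\|\le\|p\|+M\|p\|^2\qquad(\omega\in\Omega,\ \|p\|\text{ small}), \tag{11}$$

with a constant $M$.

Now precede the funnel by a region $-T_1\le s\le0$ in which $f=r^2$, and put $\lambda=\exp(-\gamma T_1)$. By (c), the inward crossings of level $-T_1$ correspond exactly to the inward crossings of level 0 with $\|p\|<\lambda$. Likewise, every outward crossing of level 0 with $\|p\|<\lambda$ leads to level $-T_1$.

By (11), all crossings with $\omega\in\Omega$ and $\|p\|<\lambda-M\lambda^2$ are thus returned to level $-T_1$, provided $\lambda$ is small. The transmitted fraction is at most the fraction of the sphere outside $\Omega$, plus $O(\lambda)$. We make it small by choosing first $\Omega$, then the funnel, and then $T_1$.

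Place infinitely many such shells one inside another, beginning at the unit sphere. Once the outer level of the $j$th shell is fixed, its incoming flux is a fixed finite number. We can therefore make its transmission less than $1/j$. The resulting function has the Hessian bounds $\mu,L$ and equals $r^2$ near a sequence of spheres shrinking to the origin. Hence, it belongs to $\mathcal F(\mu,L)$, and Lemma 2.1 gives (i).

Default trajectories from outside the unit ball are radial. Those with directions in the set $\Omega$ of the first shell are returned radially and diverge. This proves (ii). ∎

## 5. Failure for Sensitivity One-Half

**Theorem 5.1.** *Divergence on a Nearly Round Quadratic.* Let $e=1/2$, $n\ge2$, and $0<\delta<1$. There is $f\in C^2(\mathbb R^n)$, smooth away from its minimizer 0, with

$$f(0)=0,\qquad \|\nabla^2f-2I\|\le\delta,\qquad f=r^2\quad(r\ge1),$$

for which these statements hold.

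(i) For almost every initial pair, the trajectory does not converge.

(ii) For almost every initial pair with $\|x_0\|>1$, the trajectory diverges.

(iii) For almost every $x_0$ with $\|x_0\|>1$, the default trajectory diverges.

**Comments on Theorem 5.1.** On a positive definite quadratic, every trajectory with $r_0'<0$ converges, whatever the condition number. An arbitrarily small change of the Hessian thus reduces the convergent initial pairs from one-half of all pairs to a null set. We claim no bound on third derivatives.

Since $\gamma=0$, trajectories no longer become radial as they move inward, and Section 4 does not apply. Instead, we add shells one at a time. Each new shell pairs off some of the trajectories that have come through so far, sending one back along the path of the other.

We write $f=r^2\exp(-2w)$, so that $N=\exp w$. Fix $\epsilon>0$. We call $w$ *admissible* on a shell if it is smooth, supported in the interior of the shell, and $\|w\|_{C^2}<\epsilon$. At levels where $w=0$, the inward crossings form the connected manifold

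$$X=\{(\omega,p):\|p\|<1\},$$

which has dimension $2n-2$ and finite flux.

Trajectories for $w=0$ are called *free*. They are graphs over $s$, along which $\omega$ is constant or moves uniformly on a great circle. They define a flow $\Phi_s$ on $X$, and each orbit of this flow is periodic or constant.

**Lemma 5.1.** *Local Steering.* Let $B\subset(0,1)\times S^{n-1}$ be an open set meeting the free trajectory of $\xi_0\in X$. For $\xi,\zeta$ near $\xi_0$, there is a smooth family of admissible functions $w_{\xi,\zeta}$, supported in $B$, with $w_{\xi,\xi}=0$. The function $w_{\xi,\zeta}$ carries $\xi$ at level 0 to $\Phi_1\zeta$ at level 1, along a graph close to the free trajectory of $\xi_0$.

**Proof.** In a small coordinate box inside $B$, write the free trajectories as graphs $y=y_\xi(s)$. Join them by

$$\bar y=(1-\chi)y_\xi+\chi y_\zeta,$$

where $\chi(s)$ rises from 0 to 1 on a short interval. The curvature covector $K$ of this graph annihilates its tangent. It therefore has the form

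$$K=\sum_iK_i(s)\,d\,[y_i-\bar y_i(s)].$$

The $K_i$ vanish outside the short interval, and vanish identically if $\xi=\zeta$. Set

$$w_{\xi,\zeta}=\psi(y)\sum_iK_i(s)\,[y_i-\bar y_i(s)],$$

where $\psi$ is a fixed cutoff equal to 1 near the graphs. Then $dw_{\xi,\zeta}=K$ along the joined graph, which is therefore a trajectory. Admissibility follows by continuity. ∎

**Lemma 5.2.** *Joining Two Trajectories.* Let $\xi,\zeta\in X$ be distinct. On some shell $[0,b]$, there is an admissible function that returns $\xi$ to level 0 as the reverse of $\zeta$, without letting it reach level $b$.

**Proof.** Let $Y$ be $X\times X$ with the diagonal removed. The diagonal has codimension $2n-2\ge2$, so $Y$ is connected. For $z,\tilde z\in Y$, write $z\to\tilde z$ if some admissible function carries the two crossings $z$ across its shell to $\tilde z$, with $s$ increasing. This relation is transitive.

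Fix $z_0\in Y$. Its two free trajectories are distinct. We can apply Lemma 5.1 to each of them, in disjoint boxes whose closures avoid the other trajectory. Thus, $z_0$ has an open neighborhood $W$ such that a unit shell can carry any $z\in W$ to any point of $\Phi_1W$.

Let $z,\tilde z\in W$. Both components of $\Phi_s\tilde z$ are periodic in $s$, so simultaneous approximation gives $b\ge1$ with $\Phi_{-b}\tilde z\in W$. Steer $z$ to $\Phi_{1-b}\tilde z$, and continue freely to level $b$. This shows that $z\to\tilde z$. Since $Y$ is connected, the relation holds for all $z,\tilde z\in Y$.

An admissible mirror returns some $\xi_*$ as the reverse of some $\zeta_*$. These are distinct, since a trajectory cannot retrace itself without its velocity vanishing. Steer $(\xi,\zeta)$ to $(\xi_*,\zeta_*)$, append the mirror, and apply (a). ∎

**Lemma 5.3.** *Returning a Set to Itself.* For every $\eta>0$, there is $\Delta=\Delta(n,\epsilon,\eta)>0$ with the following property. Let $E\subset X$ be measurable, with $|E|\ge\eta$. Then, some admissible function returns a subset of $E$ of flux at least $\Delta$ as reverses of elements of $E$. These trajectories do not reach the inner end of its shell.

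**Proof.** Fix $(\xi_0,\zeta_0)\in Y$. Apply Lemma 5.2 to $(\Phi_1\xi_0,\Phi_1\zeta_0)$, and place the resulting function in $s>1$. Following a trajectory back to level 0 and reversing it defines a local diffeomorphism $R$ of $X$, with $R\xi_0=\zeta_0$.

In $0<s<1$, insert the function $w_{\xi_0,a}$ of Lemma 5.1, using a box whose closure avoids the free trajectory of $\zeta_0$. Denote the new map by $R_a$. For $a$ near $\xi_0$, we have $R_a\xi_0=Ra$. Hence,

$$(\xi,a)\mapsto(\xi,R_a\xi)$$

is a diffeomorphism, with bounded Jacobian, from a neighborhood $V$ of $(\xi_0,\xi_0)$ onto a neighborhood $U$ of $(\xi_0,\zeta_0)$. A change of variables and Fubini's theorem give

$$|(E\times E)\cap U|\le C_U\,\sup_a\big|\{\xi\in E:(\xi,a)\in V,\ R_a\xi\in E\}\big|. \tag{12}$$

The left-hand side uses product measure, and $C_U$ is independent of $E$.

Choose a compact subset of $Y$ whose complement in $X\times X$ has measure less than $\eta^2/2$. Cover it by neighborhoods $U_1,\dots,U_J$ of this kind. If $|E|\ge\eta$, one of them meets $E\times E$ in measure at least $\eta^2/(2J)$. By (12), we may take

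$$\Delta=\eta^2/(4J\max_iC_{U_i}).\qquad∎$$

**Proof of Theorem 5.1.** We first construct an admissible function with transmission less than a given $\eta$.

Suppose that $k$ consecutive shells have been placed, beginning at level 0. Let $E_k\subset X$ be the set of first arrivals at their inner end, over all trajectories that get there before returning to level 0. Put $E_0=X$. By (b), the transmission of the $k$ shells is $|E_k|$.

If $|E_k|\ge\eta$, append the shell that Lemma 5.3 gives for $E_k$. A trajectory returned as the reverse of an element of $E_k$ retraces the path of that element all the way to level 0. Therefore,

$$|E_{k+1}|\le|E_k|-\Delta.$$

Since $\Delta$ does not depend on $k$, the transmission falls below $\eta$ after finitely many steps.

Place infinitely many such barriers consecutively in $s>2$, with small parameters $\epsilon_j\to0$ and $\eta_j\to0$. In $1<s<2$, place a small mirror $\beta$. In $0<s<1$, place a small function to be chosen below. By (3), we can ensure that $\|\nabla^2f-2I\|\le\delta$. Also, $\nabla^2f\to2I$ at the origin, so $f\in C^2(\mathbb R^n)$.

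Lemma 2.1 gives (i). It also gives (ii), since $r'$ is constant outside the unit ball and almost every trajectory that enters the ball comes out again.

Default trajectories from outside the ball are radial. They form a null set, so (iii) needs a further argument. Put $\lambda=\min\exp\beta<1$. By (c), every trajectory that travels from level 2 to level 1 has $\|p\|\le\lambda$ there. If the function in $0<s<1$ is small enough, compactness gives two properties:

- Every outward crossing of level 1 with $\|p\|\le\lambda$ continues through level 0 and diverges.
- Every radial trajectory entering level 0 reaches level 1 with $\|p\|<\lambda$, and hence continues to level 2.

A default trajectory therefore diverges unless its first crossing of level 1 belongs to the set $Z$ of crossings that never lead back to that level. By Lemma 2.1, $Z$ is null. It does not depend on the function in $0<s<1$.

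For each $\omega_0$, Lemma 5.1 gives a family of functions in this shell, passing through zero, for which the exit crossing of $(\omega_0,0)$ has invertible derivative with respect to the parameter. The same family has this property for $\omega$ near $\omega_0$. Cover the sphere by finitely many such neighborhoods, and add the families, with independent parameters.

This yields a family $w_a$, with $w_0=0$, whose exit crossing $G(\omega,a)$ is a submersion in $a$ for all $\omega$ and all small $a$. Thus, $G^{-1}(Z)$ is null. By Fubini's theorem, there are arbitrarily small $a$ such that $G(\omega,a)\notin Z$ for almost every $\omega$. Such a choice proves (iii). ∎

**Smooth Objectives and Attainable Targets.** If a small exceptional set is allowed, the failure persists for smooth functions and for a target strictly above the minimal value.

**Corollary 5.1.** Let $1/2\le e<1$, $n\ge2$, and $\eta>0$. There is a strongly convex $f\in C^\infty(\mathbb R^n)$, equal to $r^2$ for $r\ge1$, with $\min f<c=0$. Its default trajectories from outside the unit ball diverge for all but a fraction $\eta$ of the directions. Its condition number is bounded in terms of $e$ alone, and can be arbitrarily close to 1 if $e=1/2$.

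**Proof.** Start from Theorem 5.1, or from Theorem 4.1 with $\eta/2$. Each divergent trajectory stays away from the origin. Hence, for large $j$, all but a fraction $\eta$ of the default trajectories diverge without reaching the $j$th barrier. From that barrier inward, replace $f$ by $r^2$. Then subtract a small smooth bump function supported near the origin and positive there. ∎

## 6. Summary and Conclusions

With the exact target and $n\ge2$, Griewank's convergence theorem extends to all strongly convex functions with Lipschitz gradient, twice differentiable away from the minimizer, precisely when $e\ge1$. In that range, the trajectories converge at an accelerated continuous-time rate. For each smaller sensitivity, the theorem fails on some function for almost all initial conditions. For $e=1/2$, an arbitrarily small perturbation of the Hessian of $\|x\|^2$ suffices.

Two questions remain open for $1/2<e<1$. Almost sure failure requires $\kappa>e^2/(1-e)^2$ by Theorem 3.1, but we have not found the least condition number that permits it. We also do not know whether the exceptional set in Theorem 4.1(ii) can be made null, as it can for $e=1/2$.
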